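\documentclass[10pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,a4wide}
\usepackage[T1]{fontenc}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\OO}{\mathcal{O}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\be}{\mathbf{e}}

\subjclass[2020]{93B05, 35Q60, 60H15}
\keywords{Landau-Lifshitz-Bloch equation, approximate controllability, scalar control, magnetization switching, irreducibility}

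\title[Controlling the LLB equation by one amplitude]{Small-Time Approximate Controllability of the Landau-Lifshitz-Bloch Equation by the Amplitude of One Generic Non-Vanishing Field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the Landau-Lifshitz-Bloch equation with equal damping parameters on a smooth bounded domain in dimensions $1,2,3$. The applied field is $u(t)h(x)$, and only the real amplitude $u$, whose size is unrestricted, can be chosen. The profile $h$ is smooth, has no zeros, and satisfies two explicit conditions that hold generically. We prove that for every time $T>0$, every target in $H^1$ and every accuracy, a single smooth control brings all solutions close to the target in $H^1$ at time $T$, whatever their initial data. For a bistable easy-axis free energy, this gives switching between the two stable states by an arbitrarily short signal. When a real-valued Wiener process acts through the same profile, every martingale solution lies in any given ball of $L^2$ at time $T$ with a positive probability, bounded below independently of the initial data. An adapted scalar control raises this probability to one. Uniqueness of solutions is not used.
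\end{abstract}

\maketitle

\section{Introduction}\label{sec intro}

To write on a magnetic medium is to bring its magnetization into a prescribed state. The writing device has very little freedom. The shape of its field is fixed when it is built, and only the current that feeds it can be varied. Moreover, it has to act quickly, and without knowing what was stored before.

At high temperatures, as in heat-assisted recording, the length of the magnetization is not conserved. The standard model is then the Landau-Lifshitz-Bloch (LLB) equation of Garanin \cite{Garanin}. Its mathematical study was begun by Le \cite{Le}, for equal longitudinal and transverse damping parameters. After scaling, that equation reads as follows on a domain $\OO\subset\R^d$, $d=1,2,3$:
\begin{equation}\label{eqn LLB}
\partial_t m=H+\gamma\, m\times H,\qquad H=\Delta m-|m|^2m-Km+u(t)h,\qquad \partial_\nu m|_{\partial\OO}=0 .
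\end{equation}
Here $\gamma\neq0$ is the gyromagnetic constant, $h:\overline\OO\to\R^3$ is the profile of the applied field, and $u(t)\in\R$ is its amplitude. The usual equation above the Curie temperature has $K=I$. We allow any bounded linear operator $K$ on $L^2$, which covers anisotropy, the stray field and bistable free energies. Thermal fluctuations are modelled by adding white noise to the amplitude:
\begin{equation}\label{eqn SLLB}
dm=(I+\gamma\, m\times)\bigl(\Delta m-|m|^2m-Km\bigr)\,dt+(\gamma\, m\times h+h)\,\bigl(u\,dt+\circ\, dW\bigr),
\end{equation}
where $W$ is a real-valued Wiener process. Brze\'zniak, Goldys and Le \cite{BGL} constructed martingale solutions of the uncontrolled equation with $K=I$, and obtained uniqueness and invariant measures for $d=1,2$.

Gokhale and Manna \cite{GM} proved the existence of relaxed optimal controls for the LLB equation driven by such a one-dimensional noise. Their motivation is to switch the magnetization between equilibria at the least cost. The existence of a minimizer does not say whether switching is possible, or which states the control and the noise can produce. The same question is left open by the deterministic theory of Patnaik and Sakthivel, who treat finitely many fixed coils in \cite{PS1} and a time optimal problem in \cite{PS2}. In the latter work it is a hypothesis (Assumption 2.1) that some admissible control reaches a neighbourhood of the target.

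If the applied field is an arbitrary function of $(t,x)$, the question is easy, because the matrix $I+\gamma\, m\times$ is invertible. We answer it in the opposite case of \emph{one} scalar control. For a generic smooth profile without zeros (Assumption \ref{assumption h}), we show that \eqref{eqn LLB} is globally approximately controllable in $H^1$ in an arbitrarily short time. The control depends on the target, the time and the accuracy, but not on the initial state. The linear field $h(x)=(x_1,2x_2,-3x_3)$ is admissible on any body placed in the open positive octant. For \eqref{eqn SLLB} we deduce uniform irreducibility and almost sure approximate controllability, both in $L^2$. Our controls are large, and we give no estimate of their size.

We know of no earlier global controllability theorem for the LLB equation with finitely many controls. More is known for the Landau-Lifshitz-Gilbert equation. Alouges and Beauchard \cite{AB} and C\^ote, Court\`es, Ferri\`ere and Privat \cite{CCFP} study switching in small ellipsoidal samples by uniform fields. Biswas, Hausenblas and Mukherjee \cite{BHM} study low mode forcing and support theorems. Jiao and Tai \cite{JT} prove exact controllability results on $\mathbb T^2$, using a localized field that depends on $(t,x)$, under a small energy or hemisphere condition.

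Our proof belongs to the saturation method of Jurdjevic and Kupka \cite{JK} and Agrachev and Sarychev \cite{AS}, in the short-time form of Glatt-Holtz, Herzog and Mattingly \cite{GHM} and Nersesyan \cite{N}. Conjugation by a large phase, which produces a squared gradient, is due to Duca and Nersesyan \cite{DN}; see \cite{DPU} for a heat equation. Working with a class of maps closed under composition and limits follows Beauchard and Pozzoli \cite{BP}. The closest general results are those of Buffe, Duca and Parada \cite{BDP1,BDP2}, who saturate powers and squared gradients on compact manifolds, in \cite{BDP1} by a Stone-Weierstrass argument. They use several controls, built from an embedding of the manifold, and their equations are linear or semilinear.

Equation \eqref{eqn LLB} is quasilinear, and the proof relies on the quasilinear term $m\times\Delta m$. The control itself only translates $m(x)$ along $h(x)$ and rotates it about $h(x)$. At third order in the amplitude, $m\times\Delta m$ produces rotations about $h(x)$ through arbitrary angles $g(x)$. At second order, it produces the two missing directions, orthogonal to $h(x)$. This second effect is hidden behind a larger cubic term and comes with a large boundary flux. We remove both by relaxation in the sense of Warga \cite{Warga}, the principle behind the Young measure controls of \cite{GM}. The remaining instability is removed by a weighted energy estimate.

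The paper is arranged as follows. Section \ref{sec notation} fixes the notation. Section \ref{sec input} puts \eqref{eqn LLB} and \eqref{eqn SLLB} into a common form and states the assumption on $h$. The main results are in Section \ref{sec results}. Section \ref{sec motions} shows that the control can imitate every translation of $L^2$. The deterministic and stochastic results are deduced in Sections \ref{sec control} and \ref{sec stochastic}. Appendix \ref{sec generic} proves genericity.

\section{Some Notations, Preliminaries}\label{sec notation}

Throughout, $\OO\subset\R^d$, $d\le3$, is a bounded domain with smooth boundary and outer normal $\nu$. The constant $\gamma$ is real and non-zero, and $K$ is a bounded linear operator on $L^2=L^2(\OO;\R^3)$. \emph{Smooth} means $C^\infty$ up to the boundary. The profile $h$ is smooth and has no zero in $\overline\OO$. We put
\[
\rho=|h|,\qquad n=h/\rho,\qquad Jv=v\times n .
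\]
A field $\zeta$ is \emph{transverse} if $\zeta\cdot n=0$ a.e. For a smooth real function $g$, let
\[
R_g=\exp(gJ)=I+(\sin g)J+(1-\cos g)J^2
\]
be the pointwise rotation about $n$. We have $J^3=-J$, $R_gn=n$ and
\begin{equation}\label{eqn cos}
\tfrac12(R_g+R_{-g})\zeta=(\cos g)\,\zeta\qquad\text{for transverse }\zeta .
\end{equation}
Rotations act on $(H^1)'$ by $\langle R_gr,\varphi\rangle=\langle r,R_{-g}\varphi\rangle$.

A \emph{weight} is a smooth function $\omega$, positive on $\overline\OO$, and $|v|_\omega^2=\int_\OO\omega|v|^2\,dx$. A \emph{motion} is a map $v\mapsto R_gv+\zeta$ on $L^2$, with $g$ smooth and $\zeta\in L^2$. It is an isometry for every weight. For smooth real $f,g$ and $s\in\R$ we write
\[
S_{f,g}v=R_gv+fn,\qquad U_s=S_{s\rho,\,s\gamma\rho}.
\]
Then $S_{f,g}S_{f',g'}=S_{f+f',g+g'}$, and $U_s$ is the flow of the control field $m\mapsto\gamma\, m\times h+h$.

For $m\in H^2$, the drift $\FF(m)\in(H^1)'$ is given by
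\[
\langle\FF(m),\varphi\rangle=-\sum_i\int_\OO(\partial_im+\gamma\, m\times\partial_im)\cdot\partial_i\varphi-\int_\OO\bigl(|m|^2m+Km+\gamma\, m\times Km\bigr)\cdot\varphi .
\]
Integration by parts splits it into an interior part and a boundary flux:
\begin{equation}\label{eqn split}
\langle\FF(m),\varphi\rangle=\int_\OO(I+\gamma\, m\times)\bigl(\Delta m-|m|^2m-Km\bigr)\cdot\varphi-\int_{\partial\OO}(I+\gamma\, m\times)\partial_\nu m\cdot\varphi .
\end{equation}
We say that $r\in(H^1)'$ has \emph{size} $(\alpha,\beta)$ if
\[
|\langle r,\varphi\rangle|\le\alpha|\varphi|_{L^2}+\beta|\varphi|_{L^2(\partial\OO)}\qquad\text{for all }\varphi\in H^1 .
\]
We will use the trace and Agmon inequalities
\begin{equation}\label{eqn trace}
|\varphi|_{L^2(\partial\OO)}^2\le C|\varphi|_{L^2}|\varphi|_{H^1},\qquad |\varphi|_{L^\infty}\le C|\varphi|_{L^2}^{1/4}|\varphi|_{H^2}^{3/4}.
\end{equation}

\section{The Equation with a Continuous Input}\label{sec input}

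We work in the regularity class used in \cite{BGL,GM},
\[
\mathcal X_T=C([0,T];L^2)\cap L^\infty(0,T;H^1)\cap L^2(0,T;H^2).
\]
Since $H^2\subset L^\infty$ and $H^1\subset L^6$, we have $\FF(m)\in L^2(0,T;(H^1)')$ for $m\in\mathcal X_T$.

A \emph{solution} of \eqref{eqn LLB}, with $u\in L^2(0,T)$, is a function $m\in\mathcal X_T$ such that $\partial_tm=\FF(m)+u\,(\gamma\, m\times h+h)$ in $(H^1)'$. A \emph{martingale solution} of \eqref{eqn SLLB} consists of a filtered probability space, a Wiener process $W$ and an adapted process $m$ with paths in $\mathcal X_T$, such that \eqref{eqn SLLB} holds in $(H^1)'$ with drift $\FF(m)$. Here $u$ is progressively measurable with paths in $L^2(0,T)$, and the It\^o correction is $\frac{\gamma^2}2(m\times h)\times h\,dt$.

The transformation of Doss \cite{Doss} and Sussmann \cite{Sussmann} allows us to treat both equations at once.

\begin{definition}[Solution with a continuous input]\label{def solution}
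An input is an element of $C_0[0,T]=\{\theta\in C([0,T];\R):\theta(0)=0\}$, which carries the supremum norm. A function $m\in\mathcal X_T$ is a solution with input $\theta$ if $v(t)=U_{-\theta(t)}m(t)$ satisfies
\[
\partial_tv=R_{-\gamma\theta(t)\rho}\,\FF(m)\qquad\text{in }L^2(0,T;(H^1)').
\]
\end{definition}

By the group property of $U$, the function $m(t_0+\cdot)$ is then a solution with input $\theta(t_0+\cdot)-\theta(t_0)$.

\begin{lemma}\label{lemma Doss}
A solution of \eqref{eqn LLB} is a solution with input $\theta(t)=\int_0^tu\,ds$. Almost every path of a martingale solution of \eqref{eqn SLLB} is a solution with input $\theta(t)=\int_0^tu\,ds+W(t)$.
\end{lemma}

\begin{proof}
In both cases $dm=\FF(m)\,dt+(\gamma\rho Jm+h)\circ d\theta$. For smooth $\varphi$, the $H^1$-valued process $\varphi_t=R_{\gamma\theta(t)\rho}\varphi$ satisfies $d\varphi_t=\gamma\rho J\varphi_t\circ d\theta$, and $\langle v,\varphi\rangle=\langle m,\varphi_t\rangle-\theta\langle h,\varphi\rangle$. The matrix $J$ is skew and $\langle h,\varphi_t\rangle=\langle h,\varphi\rangle$. Hence the product rule gives $d\langle v,\varphi\rangle=\langle\FF(m),\varphi_t\rangle\,dt$. Let $\varphi$ run through a countable dense subset of $H^1$.
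\end{proof}

Our results hold for \emph{all} solutions, so uniqueness plays no role. Existence is discussed in Remarks \ref{remark existence} and \ref{remark Girsanov}.

\begin{assumption}[Assumptions on the profile]\label{assumption h}
The field $h$ is smooth and has no zero in $\overline\OO$. With
\[
Y=\nabla|h|^2\cdot\nabla,\qquad p_k=Y^k|h|^2\quad(k\ge0),
\]
the following hold.
\begin{enumerate}
\item $h\times Yh\neq0$ almost everywhere in $\OO$.
\item The map $x\mapsto(p_0(x),p_1(x),\dots)$ is injective on a subset of $\OO$ of full measure.
\end{enumerate}
\end{assumption}

The first condition says that the direction of $h$ turns along the gradient lines of $|h|$. It implies that $\nabla\rho\ne0$ a.e. No boundary condition is imposed on $h$.

\begin{remark}[Particular examples]\label{remark examples}
Suppose that $\overline\OO\subset(0,\infty)^d$.
\begin{enumerate}
\item For $d=1$, take $h=(1,x,0)$. Then $p_0=1+x^2$ is injective and $h\times Yh=(0,0,2x)$.
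\item For $d=3$, take $h=(\lambda_ix_i)_{i\le3}$ with $\lambda=(1,2,-3)$. This field is curl free and divergence free. We have $p_k=\sum_i(4\lambda_i^2)^k\lambda_i^2x_i^2$, so $p_0,p_1,p_2$ determine $x$. The vector $Yh=2(\lambda_i^3x_i)_{i\le3}$ is nowhere parallel to $h$.
\item For $d=2$, the same computation applies to $h=(x_1,2x_2,0)$.
\end{enumerate}
\end{remark}

\section{Definitions and Statements of the Main Results}\label{sec results}

\begin{definition}[Pulse]
A pulse of duration $\tau$ is a non-empty open set $\PP\subset C_0[0,\tau]$. A solution follows $\PP$ if its input belongs to $\PP$.
\end{definition}

Pulses can be concatenated. Indeed, the inputs whose restriction to $[0,\tau_1]$ lies in $\PP_1$, and whose subsequent increment lies in $\PP_2$, form a pulse of duration $\tau_1+\tau_2$. By density, every pulse contains the primitive of some $u\in C_c^\infty(0,\tau)$.

\begin{theorem}[Approximate controllability, uniformly in the initial data]\label{theorem main}
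Let Assumption \ref{assumption h} hold, and let $T>0$ and $\eps>0$.
\begin{enumerate}
\item For every $m_1\in L^2$ there is a pulse of duration $T$ such that every solution following it satisfies $|m(T)-m_1|_{L^2}<\eps$.
\item For every $m_1\in H^1$ there is $u\in C_c^\infty(0,T)$ such that every solution of \eqref{eqn LLB}, with any initial datum in $H^1$, satisfies
\[
|m(T)-m_1|_{H^1}<\eps .
\]
\end{enumerate}
\end{theorem}

Let $\be_1,\be_2,\be_3$ be the standard basis of $\R^3$.

\begin{corollary}[Switching]\label{cor switching}
Let Assumption \ref{assumption h} hold, and let $K=\operatorname{diag}(\kappa-\mu,\kappa-\mu,-\mu)$ with $\kappa,\mu>0$. Let $\bar m$ be either of the equilibria $\pm\sqrt\mu\,\be_3$. There is $c>0$ with the following property. For all $T,\eps>0$ there is $u\in C_c^\infty(0,T)$, extended by zero, such that every solution of \eqref{eqn LLB} on $[0,\infty)$ satisfies
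\[
|m(t)-\bar m|_{L^2}\le\eps\exp(-c(t-T)),\qquad t\ge T .
\]
\end{corollary}

Both results are proved in Section \ref{sec control}.

\begin{theorem}[The stochastic equation]\label{theorem stochastic}
Let Assumption \ref{assumption h} hold, and let $T,\eps>0$ and $m_1\in L^2$.
\begin{enumerate}
\item There is $p>0$ such that every martingale solution of \eqref{eqn SLLB} with $u=0$, with any initial law, satisfies
\[
\mathbb P\bigl(|m(T)-m_1|_{L^2}<\eps\bigr)\ge p .
\]
In particular, the law of $m(T)$ has full support in $L^2$, and so does every invariant measure.
\item There is a real control $u$, given by an adapted functional of $W$ alone and satisfying $\mathbb E\int_0^Tu^4\,dt<\infty$, such that every martingale solution of \eqref{eqn SLLB} satisfies $|m(T)-m_1|_{L^2}<\eps$ almost surely.
\end{enumerate}
\end{theorem}

The proof is in Section \ref{sec stochastic}. The next statement is proved in Appendix \ref{sec generic}.

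\begin{proposition}[Genericity]\label{prop generic}
Let $h_0$ be any smooth field, and let $\Pi$ be the space of $\R^3$-valued polynomials of degree at most $4d+1$. For Lebesgue almost every $P\in\Pi$ such that $h_0+P$ has no zero in $\overline\OO$, the field $h_0+P$ satisfies Assumption \ref{assumption h}.
\end{proposition}

\begin{remark}
We do not claim that Assumption \ref{assumption h} is necessary. However, neither of its two conditions can simply be deleted. Let $K=I$. If $h$ is everywhere parallel to $\be_3$, then for every control there are solutions parallel to $\be_3$. If $\OO$ is symmetric under $x_1\mapsto-x_1$ and $h$ is even in $x_1$, then for every control there are even solutions. The condition $\gamma\ne0$ cannot be deleted either: for $\gamma=0$ and $h=(1,x,0)$, the identity $m\cdot\be_3=0$ is preserved.
\end{remark}

\section{Realizable Motions}\label{sec motions}

\begin{definition}[Realizable motion]\label{def realizable}
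A motion $S$ is realizable if, for every weight $\omega$, every $v\in L^2$ and every $\eps>0$, there is a pulse of some duration $\tau<\eps$ such that every solution following it satisfies
\begin{equation}\label{eqn realizable}
|m(\tau)-Sv|_\omega^2\le(1+\eps)\,|m(0)-v|_\omega^2+\eps .
\end{equation}
We then say that the pulse realizes $S$ at $v$ with accuracy $\eps$.
\end{definition}

The constant in \eqref{eqn realizable} is close to one, and $m(0)$ need not be close to $v$. This allows us to use many pulses in succession without any continuity theory for the equation.

Compositions of realizable motions are realizable, by concatenation. Since motions are isometries, the inequality
\begin{equation}\label{eqn Young}
(a+b)^2\le(1+\delta)a^2+(1+\delta^{-1})b^2
\end{equation}
gives two further facts. It suffices to check \eqref{eqn realizable} for smooth $v$. If $S$ is a motion and there are realizable $S_k$ with $S_kv\to Sv$ in $L^2$ for every $v$, then $S$ is realizable. Consequently
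\begin{align*}
\GG&=\{(f,g)\text{ smooth}:\ S_{sf,sg}\text{ is realizable for all }s\in\R\},\\
\TT&=\{\zeta\in L^2:\ v\mapsto v+s\zeta\text{ is realizable for all }s\in\R\}
\end{align*}
are linear spaces. The space $\TT$ is closed, and $\GG$ contains every smooth pair that is an $L^2$-limit of its elements.

\begin{proposition}\label{prop translations}
Under Assumption \ref{assumption h}, we have $\TT=L^2$.
\end{proposition}

\begin{proof}[Idea of the proof of Proposition \ref{prop translations}]
We apply a realizable motion of large amplitude $A$, let the equation act for a short time, and undo the motion. On the time scale $A^{-3}$, this gives cubic operations on $\GG$ and $\TT$. An algebraic argument shows that the operation on $\GG$ generates all rotations about $n$. On the time scale $A^{-2}$, an average of four such conjugations gives a transverse translation. The cubic operation on $\TT$ then gives the remaining translations. The details occupy the rest of this section.
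\end{proof}

\subsection{Energy Estimates}

\begin{lemma}\label{lemma energy}
For each weight $\omega$ there is a constant $C_\omega$ such that the following holds with
\[
\Lambda_\omega(z)=2\gamma^2\bigl|\omega^{-1}\nabla(\omega z)\bigr|_{L^\infty}^2-\min_{\overline\OO}|z|^2+C_\omega\bigl(1+|z|_{L^\infty}\bigr).
\]
Let $m$ be a solution with input $\theta$, and let $w$ be smooth in $(t,x)$. Put $z=U_{\theta(t)}w(t)$ and $e=m-z$. Then $|e|_\omega^2$ is absolutely continuous and
\begin{equation}\label{eqn energy}
\frac d{dt}|e|_\omega^2+|\nabla e|_\omega^2+\int_\OO\omega|m|^2|e|^2\le\Lambda_\omega(z)|e|_\omega^2+2\bigl\langle\FF(z)-R_{\gamma\theta\rho}\,\partial_tw,\ \omega e\bigr\rangle .
\end{equation}
\end{lemma}

\begin{proof}
We have $e=R_{\gamma\theta\rho}(v-w)$, with $v$ as in Definition \ref{def solution}. The function $\omega^{1/2}(v-w)$ lies in $L^2(0,T;H^1)$ and its time derivative lies in $L^2(0,T;(H^1)')$. The Lions-Magenes lemma therefore gives
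\[
\frac d{dt}|e|_\omega^2=2\langle\FF(m)-R_{\gamma\theta\rho}\,\partial_tw,\ \omega e\rangle .
\]
It remains to estimate the four terms of $2\langle\FF(m)-\FF(z),\omega e\rangle$.

\textbf{The diffusion term.} By Young's inequality,
\[
-2\int\nabla e\cdot\nabla(\omega e)\le-\tfrac32|\nabla e|_\omega^2+2|\nabla\log\omega|_{L^\infty}^2|e|_\omega^2 .
\]

\textbf{The precession term.} We have $m\times\partial_im-z\times\partial_iz=m\times\partial_ie+e\times\partial_iz$, and
\begin{align*}
(m\times\partial_ie+e\times\partial_iz)\cdot\partial_i(\omega e)
&=\partial_i\omega\,(z\times\partial_ie)\cdot e+\omega\,(\partial_iz\times\partial_ie)\cdot e\\
&=\bigl(\partial_i(\omega z)\times\partial_ie\bigr)\cdot e .
\end{align*}
This term thus contributes at most $\frac12|\nabla e|_\omega^2+2\gamma^2|\omega^{-1}\nabla(\omega z)|_{L^\infty}^2|e|_\omega^2$.

\textbf{The cubic term.} We use the identity
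\[
2\bigl(|m|^2m-|z|^2z\bigr)\cdot e=\bigl(|m|^2+|z|^2\bigr)|e|^2+\bigl(|m|^2-|z|^2\bigr)^2 .
\]

\textbf{The terms with $K$.} Since $(m\times Km-z\times Kz)\cdot e=(z\times Ke)\cdot e$, these contribute at most $C_\omega(1+|z|_{L^\infty})|e|_\omega^2$.
\end{proof}

The function $w$ is not required to satisfy any boundary condition. Note also that the derivatives of $z$ enter $\Lambda_\omega(z)$ only through the product $\omega z$.

\begin{lemma}\label{lemma kick}
We have $(\rho,\gamma\rho)\in\GG$.
\end{lemma}

\begin{proof}
Fix $s\in\R$, a weight $\omega$ and a smooth $v$. Consider the pulse
\[
\{\theta\in C_0[0,\tau]:\ \sup|\theta|<|s|+1,\ |\theta(\tau)-s|<\tau\}.
\]
With $w\equiv v$, inequality \eqref{eqn energy} gives $\frac d{dt}|e|_\omega^2\le C|e|_\omega^2+C$, where $C$ does not depend on $\tau$ or on the solution. Also $|U_{\theta(\tau)}v-U_sv|_\omega\le C\tau$. Gronwall's inequality and \eqref{eqn Young} give \eqref{eqn realizable} for $U_s$ when $\tau$ is small.
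\end{proof}

\subsection{Relaxation}

The next lemma says that the control can imitate an average of conjugates of the drift.

\begin{lemma}\label{lemma relaxation}
Let $S_jv=R_{g_j}v+\zeta_j$, $1\le j\le N$, be motions with smooth $\zeta_j$, such that all $S_j$ and $S_j^{-1}$ are realizable. Put
\[
\overline\FF(w)=\frac1N\sum_{j=1}^NR_{-g_j}\FF(S_jw).
\]
Let $\omega$ be a weight, let $0<\tau\le1$, and let $w$ be smooth on $[0,\tau]\times\overline\OO$. Suppose that, for all $t$ and $j$,
\[
\Lambda_\omega(S_jw(t))<\Lambda,\qquad \overline\FF(w(t))-\partial_tw(t)\ \text{ has size }(\alpha,\beta).
\]
Then for every $\eta\in(0,1)$ there is a pulse of some duration $\tau'<\tau+\eta$ such that every solution following it satisfies
\begin{equation}\label{eqn relaxation}
|m(\tau')-w(\tau)|_\omega^2\le\exp(\Lambda\tau+\eta)\,|m(0)-w(0)|_\omega^2+C_*\exp(\Lambda^+\tau)\bigl(\tau^2\alpha^2+\tau^{3/2}\beta^2\bigr)+\eta .
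\end{equation}
Here $\Lambda^+=\max(\Lambda,0)$, and $C_*$ depends only on $\OO$, $\eta$ and positive lower and upper bounds for $\omega$.
\end{lemma}

\begin{proof}
In this proof, constants denoted by $C$ may depend on all the data of the lemma.

\textbf{Step 1: A corrected path.} The functions
\[
Z_j(t)=R_{-g_j}\FF(S_jw(t))-\overline\FF(w(t))
\]
are continuous with values in $(H^1)'$, and their sum is zero. Smooth fields are dense in $(H^1)'$. Given $\sigma>0$, we can therefore choose $\tilde Z_j$, smooth in $(t,x)$, with $\sum_j\tilde Z_j=0$ and $\sup_t|Z_j-\tilde Z_j|_{(H^1)'}\le\sigma$.

Divide $[0,\tau]$ into $Nk$ equal intervals, and let $j(t)$ take the values $1,\dots,N$ cyclically on them. Put
\[
w_k(t)=w(t)+\int_0^t\tilde Z_{j(s)}(s)\,ds .
\]
The integral over a full cycle is $O(k^{-2})$. Hence $w_k\to w$ in $C([0,\tau];C^2(\overline\OO))$, while $\partial_tw_k$ stays bounded.

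\textbf{Step 2: The pulse.} Let $\delta\in(0,1)$. To an interval $[t',t'']$ with index $j$ we associate three consecutive pulses:
\begin{itemize}
\item a pulse realizing $S_j$ at $w_k(t')$ with accuracy $\delta$;
\item the waiting pulse $\{\sup|\theta|<\delta\}$, of duration $t''-t'$;
\item a pulse realizing $S_j^{-1}$ at $S_jw_k(t'')$ with accuracy $\delta$.
\end{itemize}
The concatenation of all these pulses has duration $\tau'<\tau+2Nk\delta$.

\textbf{Step 3: The waiting periods.} Parametrize a waiting period by $t\in[t',t'']$, and apply Lemma \ref{lemma energy} to the path $S_jw_k$. For large $k$ and small $\delta$ we have $\Lambda_\omega(U_\theta S_jw_k)\le\Lambda$. Moreover,
\[
\FF(S_jw)-R_{g_j}\partial_tw_k=R_{g_j}\bigl(\overline\FF(w)-\partial_tw\bigr)+R_{g_j}(Z_j-\tilde Z_j).
\]
The last term of \eqref{eqn energy} is therefore $2\langle r_0+r_1,\omega e\rangle$, where $r_0$ has size $(\alpha,\beta)$ and $|r_1|_{(H^1)'}\le C\sigma+o(1)$. The $o(1)$ is uniform in $t$ and $\theta$, as $k\to\infty$ and $\delta\to0$ with $\sigma$ fixed.

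Let $Q^2=|\nabla e|_\omega^2+\tau^{-1}|e|_\omega^2$. We bound the factor $\omega$ by its maximum and apply the trace inequality \eqref{eqn trace} to $e$. This gives $|\langle r_0,\omega e\rangle|\le C_*(\tau^{1/2}\alpha+\tau^{1/4}\beta)Q$, with no derivative of $\omega$ in the constant. Also $|\langle r_1,\omega e\rangle|\le C|r_1|_{(H^1)'}Q$. By Young's inequality,
\[
\frac d{dt}|e|_\omega^2\le\Bigl(\Lambda+\frac\eta{2\tau}\Bigr)|e|_\omega^2+C_*\bigl(\tau\alpha^2+\tau^{1/2}\beta^2\bigr)+C|r_1|_{(H^1)'}^2 .
\]

\textbf{Step 4: Conclusion.} Each interval involves two realizing pulses and the replacement of $U_\theta$ by the identity at the end of the waiting period. By \eqref{eqn realizable} and \eqref{eqn Young}, each of these three steps changes a squared error $y$ into at most $(1+\delta)y+C\delta$. Together with Gronwall's inequality, this gives
\begin{align*}
(1+\delta)^{-3Nk}|m(\tau')-w_k(\tau)|_\omega^2\le{}&\exp(\Lambda\tau+\eta/2)\,|m(0)-w(0)|_\omega^2\\
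&+C_*\exp(\Lambda^+\tau)\bigl(\tau^2\alpha^2+\tau^{3/2}\beta^2\bigr)+C\sup|r_1|_{(H^1)'}^2+CNk\delta .
\end{align*}
We use \eqref{eqn Young} once more to replace $w_k(\tau)$ by $w(\tau)$, at the price of a factor $\exp(\eta/4)$ and a term $C|w_k(\tau)-w(\tau)|_\omega^2$. Choosing $\sigma$ small, then $k$ large, then $\delta$ small, we obtain \eqref{eqn relaxation}.
\end{proof}

\begin{lemma}[The cubic operations]\label{lemma cubic}\hfill
\begin{enumerate}
\item If $(f,g)\in\GG$, then $(f^3,-\gamma f|\nabla g|^2)\in\GG$.
\item If $\zeta\in\TT$ is smooth, then $|\zeta|^2\zeta\in\TT$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a weight $\omega$, a smooth $v$ and $\eta\in(0,1)$. We use Lemma \ref{lemma relaxation} with $N=1$ and $\tau=A^{-3}$, where $A\to\infty$.

(1) Let $S_1=S_{Af,Ag}$. For $w$ bounded in $C^2(\overline\OO)$, both $S_1w$ and $\nabla S_1w$ are $O(A)$, and
\[
\Delta(S_1w)=A^2|\nabla g|^2J^2R_{Ag}w+O(A).
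\]
Since $n\times J^2y=Jy$ for all $y\in\R^3$, formula \eqref{eqn split} gives
\[
R_{-Ag}\FF(S_1w)=A^3\bigl(-f^3n+\gamma f|\nabla g|^2Jw\bigr)+r,
\]
where $r$ has size $(CA^2,CA^2)$. The leading term equals $\partial_tw$ for the path
\[
w(t)=S_{-sf^3,\ s\gamma f|\nabla g|^2}\,v,\qquad s=A^3t\in[0,1].
\]
We may thus take $\Lambda=\alpha=\beta=CA^2$, so that
\[
\Lambda\tau=O(A^{-1}),\qquad\tau^2\alpha^2=O(A^{-2}),\qquad\tau^{3/2}\beta^2=O(A^{-1/2}).
\]
As $\eta$ is arbitrary, \eqref{eqn relaxation} shows that $S_{-f^3,\gamma f|\nabla g|^2}$ is realizable. Now apply this to all real multiples of $(f,g)$.

(2) Let $S_1w=w+A\zeta$. Then $\FF(S_1w)+A^3|\zeta|^2\zeta$ has size $(CA^2,CA^2)$. We argue in the same way, with $w(t)=v-A^3t|\zeta|^2\zeta$.
\end{proof}

\subsection{Rotations}

Assumption \ref{assumption h} is in force from now on. By Lemma \ref{lemma cubic} and polarization, $\GG$ is stable under the symmetric trilinear product
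\begin{multline}\label{eqn triple}
\{(f,g),(f',g'),(f'',g'')\}\\
=\Bigl(ff'f'',\ -\frac\gamma3\bigl(f\,\nabla g'\cdot\nabla g''+f'\,\nabla g\cdot\nabla g''+f''\,\nabla g\cdot\nabla g'\bigr)\Bigr).
\end{multline}
Put $X_1=(\rho,\gamma\rho)$ and $X_{k+2}=\{X_1,X_1,X_k\}$. Then $X_k=(\rho^k,g_k)\in\GG$ for all odd $k\ge1$, with certain smooth $g_k$. Let
\[
\GG_0=\{g:(0,g)\in\GG\}
\]
be the space of angles of pure rotations. Different ways of producing the same first component $\rho^N$ differ by an element of $\GG_0$. We first show that these differences are not trivial.

\begin{lemma}\label{lemma nontrivial}
There is a countable family in $\GG_0$ whose gradients have no common zero outside a null set.
\end{lemma}

\begin{proof}
All indices in this proof are odd and positive. Put
\[
\xi_k=\rho^{-k}\nabla g_k,\qquad\sigma_{ijk}=\xi_i\cdot\xi_j+\xi_j\cdot\xi_k+\xi_k\cdot\xi_i .
\]
For $N=i+j+k$, subtracting $\{X_i,X_j,X_k\}$ from $X_N$ shows that $g_N+\frac\gamma3\rho^N\sigma_{ijk}\in\GG_0$. Let $E$ be the set where $\nabla\rho\ne0$ and the gradients of all these functions vanish. Since $\nabla\rho\ne0$ a.e., it suffices to prove that $E$ is null.

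On $E$ we have
\begin{equation}\label{eqn on E}
\xi_N=-\frac\gamma3\Bigl(\nabla\sigma_{ijk}+N\sigma_{ijk}\frac{\nabla\rho}\rho\Bigr),\qquad N=i+j+k .
\end{equation}
The identities below are understood a.e. on $E$. They may be differentiated, because the gradient of a smooth function vanishes a.e. on its zero set. Let $D=\rho|\nabla\rho|^{-2}\,\nabla\rho\cdot\nabla$ on the open set $\{\nabla\rho\ne0\}$. By \eqref{eqn on E},
\begin{equation}\label{eqn Euler}
(D+N)(\sigma_{ijk}-\sigma_{i'j'k'})=0\qquad\text{whenever }i+j+k=i'+j'+k'=N .
\end{equation}

Put $z_i=\xi_{i+2}-\xi_i$. For every $k$,
\[
z_i\cdot z_j=\sigma_{i+2,j+2,k}-\sigma_{i+2,j,k}-\sigma_{i,j+2,k}+\sigma_{ijk}.
\]
Fix $i,j,i',j'$, and let $q=z_i\cdot z_j-z_{i'}\cdot z_{j'}$. For large odd $N$, use the last formula with $k=N-i-j$ and with $k'=N-i'-j'$. Then \eqref{eqn Euler} gives
\[
(D+N)(D+N+2)(D+N+4)\,q=0 .
\]
The left side is a cubic polynomial in $N$ with leading coefficient $q$, so $q=0$. Thus $z_i\cdot z_j$ does not depend on $i,j$. It follows that $|z_i-z_j|^2=0$, so all $z_i$ equal $z_1$.

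Consequently $\sigma_{3,3,k}-\sigma_{1,5,k}=|z_1|^2$. By \eqref{eqn Euler}, $(D+k+6)|z_1|^2=0$ for every $k$, and hence $z_1=0$. So $\xi_k=\xi_1$ and $\sigma_{ijk}=3|\xi_1|^2$ for all indices. Subtracting \eqref{eqn on E} for $N=3$ from the same identity for $N=5$ gives $|\xi_1|^2\nabla\rho=0$ a.e. on $E$. But $\xi_1=\gamma\nabla\rho/\rho$ has no zero in $E$. Therefore $E$ is null.
\end{proof}

\begin{lemma}\label{lemma rotations}
We have $(\Phi(\rho),g)\in\GG$ for every $\Phi\in C^\infty(\R)$ and every smooth $g$.
\end{lemma}

\begin{proof}
\textbf{Step 1: A subspace and its multipliers.} For $g,g'\in\GG_0$, formula \eqref{eqn triple} gives
\[
\{X_k,(0,g),(0,g')\}=\bigl(0,-\tfrac\gamma3\rho^k\,\nabla g\cdot\nabla g'\bigr),\qquad\{X_1,X_1,(0,g)\}=\bigl(0,-\tfrac{\gamma^2}3Yg\bigr).
\]
In particular $Y\GG_0\subset\GG_0$. Let $\MM$ be the set of smooth functions in the $L^2$-closed span of all
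\[
\Phi(\rho)\,\nabla g\cdot\nabla g',\qquad\Phi\in C^\infty(\R),\quad g,g'\in\GG_0 .
\]
Since $\min\rho>0$, odd polynomials are uniformly dense in the continuous functions on the range of $\rho$. Hence $\MM\subset\GG_0$. By Lemma \ref{lemma nontrivial}, there are $b_1,b_2,\ldots\in\MM$ with no common zero outside a null set.

Let $\mathcal A$ be the algebra of smooth functions $a$ with $a\MM\subset\MM$. It contains $1$ and $p_0=\rho^2$. It also contains every smooth function that is a bounded a.e. limit of its elements. In particular, by the Weierstrass theorem, it contains $1/a$ whenever $a\in\mathcal A$ is positive on $\overline\OO$.

\textbf{Step 2: The algebra $\mathcal A$ is stable under $Y$.} For $g\in\GG_0$ and $b\in\MM$,
\[
b\,Yg=\nabla(p_0b)\cdot\nabla g-p_0\,\nabla b\cdot\nabla g\in\MM .
\]
Thus $Y\GG_0\subset\mathcal A$. Since also $Y\GG_0\subset\GG_0$, both $Y$ and $Y^2$ map $\MM$ into $\mathcal A$. So for $a\in\mathcal A$ and $b\in\MM$, the functions
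\[
b\,Ya=Y(ab)-a\,Yb,\qquad 2b\,(Ya)^2=Y^2(a^2b)-2a\,Y^2(ab)+a^2\,Y^2b
\]
belong to $\mathcal A$. Let $P_l=\sum_{j\le l}(b_j\,Ya)^2$. Then $P_l$ and $P_l\,Ya$ belong to $\mathcal A$, and so does
\[
\frac{P_l}{P_l+1/l}\,Ya .
\]
These functions converge to $Ya$ boundedly a.e. Hence $Ya\in\mathcal A$. In particular, all $p_k$ belong to $\mathcal A$.

\textbf{Step 3: Density.} Let $\psi\in L^2(\OO;\R)$ be orthogonal to $\MM$. Let $\iota=(p_k)_{k\ge0}:\overline\OO\to\R^{\mathbb N}$, a continuous map with compact range. By Step 2, the image of the signed measure $\psi b_j\,dx$ under $\iota$ annihilates all polynomials in the coordinates. By the Stone-Weierstrass theorem, it is zero.

Let $\OO'$ be a set of full measure on which $\iota$ is injective. For compact $C\subset\OO'$ we have $\iota^{-1}(\iota(C))\cap\OO'=C$, so $\int_C\psi b_j=0$. Hence $\psi b_j=0$ a.e. for each $j$, and $\psi=0$.

Therefore $\MM$, and with it $\GG_0$, contains all smooth functions. It follows that $(\rho^k,0)=X_k-(0,g_k)\in\GG$ for odd $k$. Uniform approximation gives $(\Phi(\rho),0)\in\GG$.
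\end{proof}

\subsection{Translations}

\begin{lemma}\label{lemma transverse}
Every transverse field in $L^2$ belongs to $\TT$.
\end{lemma}

\begin{proof}
Let $B=n\times(\nabla\rho\cdot\nabla)n$. This field is transverse, and it is non-zero a.e. because $h\times Yh=2\rho^3B$. Fix a real $\chi\in C_c^\infty(\OO)$ with $|\chi|\le1$. We claim that the translation by $\gamma\chi B$ is realizable.

Fix a weight $\omega$, a smooth $v$ and $\eta\in(0,1)$. There will be two large parameters, $k$ and $A$. Constants $C$ depend on neither of them, and constants $C_k$ do not depend on $A$.

\textbf{Step 1: Four motions.} Take a periodic zigzag function with slopes $\pm k$ and values in $[1,1+1/k]$, and mollify it. The level sets of $\rho$ are null, since $\nabla\rho\ne0$ a.e. For a small mollification radius, we therefore obtain $\Phi\in C^\infty(\R)$ such that
\begin{equation}\label{eqn zigzag}
1\le\Phi\le1+\tfrac1k,\qquad|\Phi'|\le k,\qquad\operatorname{Leb}\{x\in\OO:|\Phi'(\rho(x))|\ne k\}\le\tfrac1k .
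\end{equation}
Put
\[
\phi=\Phi(\rho),\qquad\lambda=\frac{\chi\,\Phi'(\rho)}{2k},\qquad g=\arccos\lambda .
\]
The function $g$ is smooth, as $|\lambda|\le\frac12$. Let $S_1,\dots,S_4$ be the motions $w\mapsto R_{\pm g}w\pm A\phi n$, with independent signs. By Lemma \ref{lemma rotations}, they and their inverses are realizable. Finally, let
\[
\tau=\frac1{kA^2},\qquad w(t)=v+\frac t\tau\,\gamma\chi B,\qquad 0\le t\le\tau .
\]

\textbf{Step 2: The averaged drift.} For smooth $y$, the expression $\FF(y+A\phi n)$ is a cubic polynomial in $A$. Averaging over the sign of $A$ removes its odd terms. By \eqref{eqn split}, the coefficient of $A^2$ has interior part
\[
\gamma\phi\,n\times(\Delta-K)(\phi n)-\phi^2\bigl(y+2(y\cdot n)n\bigr)
\]
and boundary flux $\gamma\phi^2\,n\times\partial_\nu n$. The first interior term and the flux are transverse. By \eqref{eqn cos}, averaging over the sign of $g$ multiplies them by $\lambda$. Since $\lambda=0$ on $\partial\OO$, the flux disappears. Thus
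\[
\overline\FF(w)=A^2\Bigl[\gamma\lambda\phi\,n\times(\Delta-K)(\phi n)-\phi^2\bigl(w+2(w\cdot n)n\bigr)\Bigr]+r,
\]
where $r$ has size $(C_k,C_k)$.

Next, $n\times\Delta(\phi n)=2\Phi'(\rho)B+\phi\,n\times\Delta n$. The square bracket therefore equals $k^{-1}\Phi'(\rho)^2\phi\,\gamma\chi B$, up to a term bounded by $C$ in $L^2$. By \eqref{eqn zigzag}, it differs from $k\gamma\chi B$ by at most $Ck^{1/2}$ in $L^2$. Since $\partial_tw=A^2k\gamma\chi B$, we may take
\[
\alpha=Ck^{1/2}A^2+C_k,\qquad\beta=C_k .
\]

\textbf{Step 3: Choice of the weight.} With the weight $\omega$, we could only take $\Lambda$ of order $k^2A^2$, and $\Lambda\tau$ would be of order $k$. We use instead $\omega_k=\omega/\phi$. Then
\[
\omega_kS_jw=\pm A\,\omega n+\omega_kR_{\pm g}w ,
\]
and the term of order $A$ does not contain $\phi$. We may thus take $\Lambda=CA^2+C_kA$, which gives
\[
\Lambda\tau\le\frac Ck+\frac{C_k}A,\qquad\tau^2\alpha^2+\tau^{3/2}\beta^2\le\frac Ck+\frac{C_k}{A^3}.
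\]
Since $(1+1/k)^{-1}\omega\le\omega_k\le\omega$, the constant $C_*$ of Lemma \ref{lemma relaxation} does not depend on $k$ or $A$. We apply that lemma with the weight $\omega_k$, choosing first $k$ and then $A$ large. We obtain a pulse of duration $\tau'<2\eta$ along which
\[
|m(\tau')-v-\gamma\chi B|_\omega^2\le\exp(2\eta)\,|m(0)-v|_\omega^2+2\eta .
\]
This proves the claim.

\textbf{Step 4: Conclusion.} By composition, $\chi B\in\TT$ for every $\chi\in C_c^\infty(\OO)$. Conjugating by the realizable rotation $R_{\pi/2}$ gives $\chi JB\in\TT$. At almost every point, $B$ and $JB$ span the plane orthogonal to $n$. So a transverse field orthogonal to all $\chi B$ and $\chi JB$ is zero. As $\TT$ is closed, the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop translations}]
By Lemma \ref{lemma rotations}, $n\in\TT$. Let $\zeta$ be smooth and transverse. Lemmas \ref{lemma transverse} and \ref{lemma cubic} give $(1+|\zeta|^2)(n+\zeta)\in\TT$. Subtracting $n$ and the transverse part, we get $|\zeta|^2n\in\TT$. Take $\zeta=\chi\,\be_i\times n$ with $\chi$ smooth, and sum over $i$. This gives $2\chi^2n\in\TT$. Every smooth function is a difference of two squares of smooth functions, so $fn\in\TT$ for all smooth $f$. Together with Lemma \ref{lemma transverse}, this shows that the closed space $\TT$ is all of $L^2$.
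\end{proof}

\section{Controllability and Switching}\label{sec control}

\begin{proof}[Proof of Theorem \ref{theorem main}]
The cubic damping first brings all solutions into a bounded set. A large constant magnetization then contracts this set to a small ball, and a translation moves the ball to the target. A short free evolution improves the approximation from $L^2$ to $H^1$.

\textbf{Step 1: A bound independent of the initial data.} Let $\sup|\theta|<1$. Apply Lemma \ref{lemma energy} with $\omega=1$ and $w=0$, so that $e=m-\theta h$. Since $|m|^2\ge\frac12|e|^2-|h|^2$, the function $y=|e|_{L^2}^2$ satisfies $y'\le C-cy^2$ with $c>0$. Hence $y(t)\le C(1+1/t)$. There is thus a number $M$, the same for all such solutions, with
\begin{equation}\label{eqn universal}
|m(t)|_{L^2}\le M\qquad\text{for }t\ge T/2 .
\end{equation}

\textbf{Step 2: Erasing the state.} Regard $\be=\be_3$ as a constant field, and put $v_*=-\gamma\,\be\times K\be\in L^2$. By Proposition \ref{prop translations}, the motions $w\mapsto w\pm A\be$ are realizable. Since $v_*\cdot\be=0$, their averaged drift is
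\[
\overline\FF(w)=\FF(w)-A^2\Bigl[(w-v_*)+2\bigl((w-v_*)\cdot\be\bigr)\be\Bigr].
\]
Let $w$ be smooth and independent of time, with $|w-v_*|_{L^2}\le\sigma\le1$. For $\omega=1$ and large $A$, the negative term of $\Lambda_\omega$ dominates, and $\Lambda_\omega(w\pm A\be)<-A^2/2$.

We apply Lemma \ref{lemma relaxation} with $\Lambda=-A^2/2$, $\tau=s/A^2$, $\alpha=3\sigma A^2+C_w$ and $\beta=C_w$. For solutions with $|m(0)|_{L^2}\le M$, it gives
\[
|m(\tau')-w|_{L^2}^2\le\exp(1-s/2)\bigl(M+|v_*|_{L^2}+1\bigr)^2+C_*\bigl(9s^2\sigma^2+o(1)\bigr)+\eta
\]
as $A\to\infty$. Choose successively $\eta$ small, $s$ large, $\sigma$ small and $A$ large. We obtain a pulse of duration less than $T/4$ which brings all these solutions within distance $\eps/2$ of $v_*$.

\textbf{Step 3: Proof of (1).} Follow this pulse by one that realizes the translation by $m_1-v_*$ at $v_*$, with sufficient accuracy and with duration less than $T/4$. The concatenation has some duration $\tau_0<T/2$. It brings every solution with $|m(0)|_{L^2}\le M$ to a distance less than $\eps$ from $m_1$. Precede it by the pulse $\{\sup|\theta|<1\}$ of duration $T-\tau_0$. By \eqref{eqn universal}, the resulting pulse has the required property.

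\textbf{Step 4: The free evolution in $H^1$.} Let $m$ solve \eqref{eqn LLB} with $u=0$ on $[0,t_1]$, where $t_1\le1$. By \eqref{eqn split}, the equation holds a.e., $\partial_tm\in L^1(0,t_1;L^2)$, and $\partial_\nu m=0$ for a.e. $t$. The function $z=(1+|m|^2)^{1/2}$ lies in $L^1(0,t_1;H^2)\cap W^{1,1}(0,t_1;L^2)$ and satisfies $\partial_\nu z=0$. By convexity,
\[
\partial_tz-\Delta z\le z^{-1}\,m\cdot(\partial_tm-\Delta m)\le|Km| .
\]
The right side lies in $L^\infty(0,t_1;L^2)$. The Neumann heat semigroup preserves positivity, and it maps $L^2$ to $L^\infty$ with norm at most $Ct^{-3/4}$ for $t\le1$. By Duhamel's formula, $m$ is bounded on $[t_0,t_1]\times\OO$ for each $t_0>0$.

It follows that $\partial_tm\in L^2(t_0,t_1;L^2)$. So $|\nabla m|_{L^2}^2$ is absolutely continuous on $[t_0,t_1]$, with derivative $-2\langle\partial_tm,\Delta m\rangle$. We have $\langle|m|^2m,\Delta m\rangle\le0$ and
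\[
|\langle Km+\gamma\, m\times Km,\Delta m\rangle|\le C(1+|m|_{L^\infty})|m|_{L^2}|\Delta m|_{L^2}.
\]
Agmon's inequality and $|m|_{H^2}\le C(|m|_{L^2}+|\Delta m|_{L^2})$ now give
\begin{equation}\label{eqn H1}
\frac d{dt}|\nabla m|_{L^2}^2+|\Delta m|_{L^2}^2\le C\bigl(1+|m|_{L^2}^{10}\bigr).
\end{equation}

\textbf{Step 5: Proof of (2).} Expanding in Neumann eigenfunctions, we may assume that $m_1$ is smooth and $\partial_\nu m_1=0$. Then $\FF(m_1)\in L^2$. Let $m$ be as in Step 4, with $|m(0)-m_1|_{L^2}\le t_1$, and put $e=m-m_1$. The constants below depend on $m_1$, but not on $t_1$ or $m$. Lemma \ref{lemma energy} gives
\[
\frac d{dt}|e|_{L^2}^2+|\nabla e|_{L^2}^2\le C|e|_{L^2}^2+C|e|_{L^2}.
\]
Hence $|e|_{L^2}\le Ct_1$ on $[0,t_1]$ and $\int_0^{t_1}|\nabla e|_{L^2}^2\,dt\le Ct_1^2$. So there is $t_0\in(0,t_1)$ with $|\nabla e(t_0)|_{L^2}^2\le Ct_1$. Integrating \eqref{eqn H1} from $t_0$, we get $|\nabla m(t_1)|_{L^2}^2\le|\nabla m_1|_{L^2}^2+Ct_1^{1/2}$. Therefore
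\[
|\nabla e(t_1)|_{L^2}^2=|\nabla m(t_1)|_{L^2}^2-|\nabla m_1|_{L^2}^2+2\langle\Delta m_1,e(t_1)\rangle\le Ct_1^{1/2}.
\]
Fix $t_1<T$ so small that these bounds give $|e(t_1)|_{H^1}<\eps$. Apply part (1) with time $T-t_1$ and accuracy $t_1$. Choose $u\in C_c^\infty(0,T-t_1)$ whose primitive lies in the resulting pulse, and extend it by zero. By Lemma \ref{lemma Doss}, this control proves (2).
\end{proof}

\begin{remark}[Existence]\label{remark existence}
Equation \eqref{eqn LLB} has a solution for every $m(0)\in H^1$ and $u\in L^2(0,T)$, by the Faedo-Galerkin scheme of \cite{Le}. Indeed, the approximations satisfy $\frac d{dt}|m|_{L^2}^2\le C(|m|_{L^2}^2+u^2)$. They also satisfy \eqref{eqn H1}, with the extra term $Cu^2(1+|m|_{L^2}^2)$ on the right. They are therefore bounded in $L^\infty(0,T;H^1)\cap L^2(0,T;H^2)$, with time derivatives bounded in $L^2(0,T;(H^1)')$. The Aubin-Lions lemma allows the passage to the limit.
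\end{remark}

\begin{proof}[Proof of Corollary \ref{cor switching}]
Let $u=0$, and put $e=m-\bar m$, with components $e_1,e_2,e_3$. Both precession terms vanish when tested against $e$, because $\nabla e=\nabla m$ and $m\times Km$ is orthogonal to $m$ and to $\be_3$. Moreover,
\[
\bigl(|m|^2m+Km\bigr)\cdot e=\kappa(e_1^2+e_2^2)+2\mu e_3^2+3(\bar m\cdot e)|e|^2+|e|^4 .
\]
Put $2c=\min(1,\kappa,2\mu)$. Since $\int|e|^3\le C|e|_{L^2}|e|_{H^1}^2$, we obtain
\[
\frac12\frac d{dt}|e|_{L^2}^2\le-\bigl(2c-C|e|_{L^2}\bigr)|e|_{H^1}^2 .
\]
Once $|e|_{L^2}<c/C$, this norm decays at the exponential rate $c$. Now apply Theorem \ref{theorem main} with $m_1=\bar m$ and accuracy $\min(\eps,c/C)$.
\end{proof}

\section{The Stochastic Equation}\label{sec stochastic}

Passing from controllability to support is a classical idea of Stroock and Varadhan \cite{SV}. No approximation theorem is needed here, because pulses are open in the supremum norm.

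\begin{proof}[Proof of Theorem \ref{theorem stochastic}]
Let $\PP$ be the pulse of Theorem \ref{theorem main}(1).

(1) Wiener measure gives positive mass to every non-empty open subset of $C_0[0,T]$. By Lemma \ref{lemma Doss}, we can take $p=\mathbb P(W\in\PP)$.

(2) Choose a smooth $\theta_*\in\PP$ and $\delta>0$ such that $\PP$ contains the ball of radius $\delta$ about $\theta_*$. On the interval $(-\delta,\delta)$, consider the equation
\[
dZ=-\frac{4Z}{\delta^2-Z^2}\,dt+dW,\qquad Z(0)=0 .
\]
Its drift is locally Lipschitz. If $\mathcal L$ is its generator and $V(z)=(\delta^2-z^2)^{-2}$, then
\[
\mathcal LV=\frac2{(\delta^2-z^2)^3}-\frac{4z^2}{(\delta^2-z^2)^4}\le C-\frac{z^2}{(\delta^2-z^2)^4}.
\]
By It\^o's formula and localization, the strong solution $Z$ never reaches $\pm\delta$, and
\[
\mathbb E\int_0^TZ^2(\delta^2-Z^2)^{-4}\,dt<\infty .
\]
Hence $u=\theta_*'-4Z/(\delta^2-Z^2)$ satisfies $\mathbb E\int_0^Tu^4\,dt<\infty$. The corresponding input is $\theta_*+Z$, which lies in $\PP$ almost surely. Lemma \ref{lemma Doss} completes the proof.
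\end{proof}

\begin{remark}\label{remark Girsanov}
For $K=I$, $\gamma=1$ and $u=0$, martingale solutions exist for every initial datum in $H^1$ and $d=1,2,3$, by \cite{BGL}. The law of $\theta_*+Z$ is absolutely continuous with respect to Wiener measure, since its drift is square integrable. A Girsanov change of measure therefore turns any uncontrolled martingale solution into a martingale solution with the control of part (2).
\end{remark}

\appendix

\section{Genericity of the Assumption on the Profile}\label{sec generic}

\begin{proof}[Proof of Proposition \ref{prop generic}]
Write $h=h_0+P$, and let $\Pi'\subset\Pi$ be the open set of those $P$ for which $h$ has no zero in $\overline\OO$.

\textbf{Condition (1).} For fixed $x$, the vector $(h\times Yh)(x)$ is a polynomial function of $(h(x),\nabla h(x))$. It is not identically zero, by Remark \ref{remark examples}. The map $P\mapsto(h(x),\nabla h(x))$ is affine and onto. So this vector vanishes only for a null set of $P$. By Fubini's theorem, condition (1) holds for almost every $P$.

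\textbf{Condition (2).} Consider the open set of triples $(x,y,P)\in\OO\times\OO\times\Pi'$ with $x\ne y$ and $q:=\nabla p_0(x)\ne0$. We claim that on this set the map
\[
G(x,y,P)=\bigl(p_k(x)-p_k(y)\bigr)_{0\le k\le2d}\in\R^{2d+1}
\]
is a submersion.

Let $\ell$ be an affine function with $\ell(y)=0$ and $\ell(x)=1$. The variations $\dot P=\ell^{2d+1}Q$, with $\deg Q\le2d$, belong to $\Pi$. Their Taylor polynomial of order $2d$ is zero at $y$ and arbitrary at $x$. Since $h(x)\ne0$, the same holds for the resulting variations $2h\cdot\dot P$ of $p_0$.

The value $p_k(x)$ depends only on the derivatives of $p_0$ at $x$ of order at most $k$. We have $p_1(x)=|q|^2$. For $k\ge2$, by induction,
\[
p_k(x)=2\,\nabla^kp_0(x)[q,\dots,q]+\text{terms involving only derivatives of order less than }k .
\]
Consider a variation of $p_0$ whose Taylor polynomial at $x$ is $x'\mapsto(q\cdot(x'-x))^k$. It leaves $p_j(x)$ unchanged for $j<k$, and changes $p_k(x)$ at a non-zero rate. Taking $k=0,\dots,2d$ gives an invertible triangular matrix, which proves the claim.

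Thus $G^{-1}(0)$ is empty or a manifold of dimension $\dim\Pi-1$, and its projection to $\Pi$ is null. For $P$ outside this projection, the functions $p_0,\dots,p_{2d}$ separate the points of $\{\nabla p_0\ne0\}$. This set has full measure whenever condition (1) holds.
\end{proof}

\end{document}
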